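# Survival of the synchrony-induced modes of oscillation in neural bump states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homogeneous state of the exact neural field model for quadratic integrate-and-fire neurons on a ring vibrates like a string, with damped modes labeled by their wavenumber. We ask how many of these modes are left, as isolated eigenvalues, once the field has formed a bump. We consider bumps with one nondegenerate crest and one nondegenerate trough, and a class of even connectivity kernels that are analytic except for a possible singularity $|\phi|^\gamma$, $0<\gamma\le1$, at zero distance. For analytic kernels, and for kernels with a kink such as the exponential one, we prove that only finitely many modes survive, however weak the modulation. For a cusp, $\gamma<1$, the answer depends on the fraction $f_0$ of neurons that spike at the trough of the bump (at the crest, if the cusp points downward). The number of modes is finite if $\gamma>f_0$ and infinite if $\gamma<f_0$. In the second case the modes approach an edge of the continuous spectrum like $n^{-2(1+\gamma)/(1-\gamma)}$, with an explicit prefactor. The case $\gamma=f_0$ is left open. Finally, for balanced, decreasing kernels with a cusp, we show that a branch of bumps born with $\gamma<f_0$ at the Turing bifurcation loses all but finitely many modes at strong coupling.

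## I. Introduction

The Ott–Antonsen theory [1] has made it possible to derive neural field models exactly from networks of spiking neurons [2,3]. Unlike classical firing rate models, these fields keep track of spike synchrony. Esnaola-Acebes, Roxin, Avitabile and Montbrió [4] studied such a field for quadratic integrate-and-fire neurons on a ring (QIF-NFM). They showed that synchrony endows the spatially homogeneous state (SHS) with an infinite family of standing waves, whose frequencies are set by the Fourier coefficients of the connectivity. They also computed numerically the spectrum of bump states, for a kernel with three harmonics. They found a continuous band together with some isolated complex eigenvalues, and concluded that similar modes operate in bumps.

Bumps in fields of this kind have since been examined with synaptic kinetics, periodic forcing, gap junctions and delays [5–9]. Their essential spectrum is explicit, and for sinusoidal kernels their isolated eigenvalues are the roots of a finite determinant [7,9]. A general kernel, however, gives the SHS infinitely many distinct frequencies. These accumulate at the very point where the continuous band opens, so perturbation theory can follow only finitely many of them into a bump. We are not aware of any work on the fate of the others.

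The eigenvalue problem of a bump is a non-self-adjoint relative of the Friedrichs model [10], whose discrete spectrum is known to be finite for analytic data [11]. Near an edge of the band, and in Fourier space, it resembles a Schrödinger equation whose potential is the sequence of Fourier coefficients of the kernel. For real attractive potentials, the border between finitely and infinitely many bound states is the inverse-square law [12]. Complex potentials are more delicate. Eigenvalues can accumulate inside the continuous spectrum, even for rapid decay [13]. Finiteness has been obtained under dissipativity, or under coercivity and analyticity [14], and accumulation has been analyzed for explicitly solvable Coulomb tails [15].

Here we locate the border for bumps with a single nondegenerate crest and trough, and for the class of kernels defined in Sec. III A. The border is not the inverse-square law, and it is not a property of the kernel alone. If the Fourier coefficients decay like $|K|^{-1-\gamma}$, the critical value of $\gamma$ is the fraction of spiking neurons at one extremum of the bump. Above this value we prove that there are finitely many modes. Below it we find the asymptotic law of an infinite series of modes. The bump need not be small, and no spectral genericity is assumed. The results are stated in Sec. III, and the proofs are completed in Appendices A–D.

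## II. Bump states of the QIF-NFM and their spectrum

Measuring time in units of the membrane time constant, the effective QIF-NFM of Ref. [4] is

$$
\partial_tR=\frac{\Delta}{\pi}+2RV,\qquad \partial_tV=V^2+\bar\eta-\pi^2R^2+J*R. \tag{1}
$$

Here $R>0$ and $V$ are the firing rate and the mean membrane potential at the position $\phi$ on the ring. The constant currents of the neurons have a Lorentzian distribution with center $\bar\eta$ and half-width $\Delta>0$. The kernel $J(\phi)=\sum_{K\in\mathbb Z}J_Ke^{iK\phi}$ is real and even, with $\sum|J_K|<\infty$, and

$$(J*R)(\phi)=\frac1{2\pi}\int_{-\pi}^{\pi}J(\phi-\phi')R(\phi')\,d\phi'.$$

A stationary state $(R_*,V_*)$ is determined by its input $I=\bar\eta+J*R_*$ through

$$
w\equiv\pi R_*-iV_*=\sqrt{I+i\Delta}. \tag{2}
$$

Thus $R_*=\Phi(I)$ with $\Phi(x)=\pi^{-1}\operatorname{Re}\sqrt{x+i\Delta}$, and $V_*=-\Delta/(2\pi R_*)$. Both increase strictly with $I$. Stationary states are real analytic (Appendix A). We call one a *single bump* if $I$ has exactly two critical points, the crest and the trough, and $I''\ne0$ at both.

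A neuron spikes when its total current is positive. The fraction of spiking neurons at $\phi$ is therefore

$$
f=\frac12+\frac1\pi\arctan\frac{I}{\Delta},\qquad\text{so that}\qquad \arg w=\frac\pi2(1-f). \tag{3}
$$

Linearizing Eqs. (1) gives the operator

$$
\mathcal L=\begin{pmatrix}2V_*&2R_*\\ J*{}-2\pi^2R_*&2V_*\end{pmatrix}
$$

on $L^2\times L^2$. The convolution is compact, so the essential spectrum consists of the values of

$$
\Lambda=2V_*+2\pi iR_*=2iw,\qquad \tilde\Lambda=2V_*-2\pi iR_*. \tag{4}
$$

We call the range of $\Lambda$ the *band*. For an inhomogeneous state it is an arc of the hyperbola $\operatorname{Re}\lambda\,\operatorname{Im}\lambda=-2\Delta$.

Eliminating the voltage, the eigenvalue problem for a perturbation $a$ of the firing rate becomes

$$
M_\lambda a=J*a,\qquad M_\lambda=\frac{(\lambda-\Lambda)(\lambda-\tilde\Lambda)}{2R_*}. \tag{5}
$$

Outside the essential spectrum, the eigenvalues are the zeros of the characteristic function

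$$
D(\lambda)=\det\left(1-J*M_\lambda^{-1}\right). \tag{6}
$$

This is the perturbation determinant of $\mathcal L$ relative to its local part, so the orders of the zeros are the algebraic multiplicities [16]. Since $D\to1$ at infinity, the zeros can accumulate only on the band or on its complex conjugate.

By *modes of oscillation* we mean the eigenvalues with $\operatorname{Im}\lambda>0$ that lie off the band, counted with algebraic multiplicity. For the SHS the band is a point, and Eq. (5) returns the eigenvalues of Ref. [4],

$$\lambda_{K\pm}=2V_*\pm\sqrt{2R_*J_K-4\pi^2R_*^2}.$$

The SHS thus has infinitely many modes whenever infinitely many $J_K$ are nonzero.

## III. Modes of oscillation of a bump

### A. Connectivity kernels

We call a real, even, continuous periodic kernel *admissible* if it is real analytic on $(0,2\pi)$ and behaves as follows near zero. Its restriction to some interval $(0,\delta)$ continues analytically to $0<|z|<\delta$, $\arg z\in\mathbb R$, and for some $\varepsilon_0>0$,

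$$
J(z)=J(0)-\frac{\pi c}{\Gamma(1+\gamma)\sin(\pi\gamma/2)}\,z^\gamma+O(|z|^{\gamma+\varepsilon_0}) \tag{7}
$$

as $z\to0$ with bounded argument. Here either $0<\gamma<1$ and $c\neq0$ (a cusp), or $\gamma=1$ and $c$ is any real number. The normalization is such that $J_K=(c+o(1))|K|^{-1-\gamma}$. We write

$$\alpha=1+\gamma,\qquad \rho=\frac{1-\gamma}{1+\gamma}.$$

Kernels that are analytic on the whole ring, such as trigonometric polynomials and periodized Gaussians, have $\gamma=1$ and $c=0$. Periodized exponentials and their differences have $\gamma=1$. An example of a cusp with $c>0$ is $\exp(-|\sin(\phi/2)|^\gamma)$, to which any even analytic kernel may be added.

### B. Finite and infinite families of modes

**Theorem 1.** *Consider a single bump of Eqs. (1) with an admissible kernel. If $\gamma<1$, let $\phi_0$ be the trough when $c>0$ and the crest when $c<0$, and put $f_0=f(\phi_0)$ and $\Lambda_0=\Lambda(\phi_0)$.*

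*(i) If $\gamma=1$, or if $f_0<\gamma<1$, the bump has finitely many modes of oscillation.*

*(ii) If $\gamma<f_0$, it has infinitely many, and they accumulate only at $\Lambda_0$. Numbered by decreasing distance from $\Lambda_0$, they satisfy*

$$
|\lambda_n-\Lambda_0|\sim Q\left(\frac{|c|}{2\pi Q}\right)^{\frac{2}{1-\gamma}}\left(\frac{\nu}{n}\right)^{\frac{2(1+\gamma)}{1-\gamma}}, \tag{8}
$$

*where*

$$Q=\frac{|I''(\phi_0)|}{|\Lambda_0|},\qquad \nu=\frac1\pi\int_{-\infty}^{\infty}\frac{dy}{(1+y^2)^{1/\alpha}}.$$

*Turn the ray along which the band leaves $\Lambda_0$ clockwise through the angle*

$$
\Theta=\pi\,\frac{f_0-\gamma}{1-\gamma}. \tag{9}
$$

*Any open sector around the resulting ray contains all but $o(n)$ of the first $n$ modes.*

This is our main result. With a periodized Gaussian or exponential kernel, a single bump of any amplitude keeps only finitely many of the modes of the SHS. With a square-root cusp and $c>0$, it keeps infinitely many if more than half of the neurons at the trough spike, and they converge like $n^{-6}$. If fewer than half spike, it keeps finitely many.

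For analytic kernels, including that of Ref. [4], the shape of the stationary state plays no role. The next statement adapts the Puiseux series argument known for the Friedrichs model [11], and is proved in Appendix A.

**Proposition 1.** *If $J$ is real analytic on the whole ring, every inhomogeneous stationary state has finitely many modes of oscillation.*

### C. Origin of the threshold

Place either extremum of a single bump at $\phi=0$, and write $q=I''(0)/2$ and $w_0=w(0)$. We use the local coordinate $\kappa$ defined by

$$
\lambda(\kappa)=2i\sqrt{w_0^2-q\kappa^2}=\Lambda(0)-\frac{iq}{w_0}\kappa^2+O(\kappa^4). \tag{10}
$$

A small half-disc $|\arg\kappa|<\pi/2$ is mapped conformally onto a neighborhood of the edge $\Lambda(0)$ with the band removed. The band itself corresponds to $\arg\kappa=\pm\pi/2$.

A formal argument shows what to expect. Near the edge, $M_\lambda\approx(2\pi q/w_0)(\phi^2+\kappa^2)$, and on short scales the kernel acts as $c|K|^{-\alpha}$. Setting $\phi=\kappa y$ turns Eq. (5) into

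$$
(1+y^2)\,a=b\kappa^{\gamma-1}\,|\partial_y|^{-\alpha}a,\qquad b=\frac{c\,w_0}{2\pi q}. \tag{11}
$$

Both operators are positive, so modes should require $b\kappa^{\gamma-1}>0$. We therefore call $\beta\in\mathbb R$ a *critical direction* if $be^{-i(1-\gamma)\beta}$ is real and positive.

The next three statements make this rigorous. They hold under the hypotheses of Theorem 1, at either edge, and are proved in Appendices A, B and C, respectively.

**Proposition 2.** *The modes do not accumulate at interior points of the band. For some $h_0>0$, the function $\mathcal D(\kappa)=D(\lambda(\kappa))$ continues analytically to $0<|\kappa|\le h_0$, $\arg\kappa\in\mathbb R$.*

**Proposition 3.** *If $[-\pi/2,\pi/2]$ contains no critical direction, then $\mathcal D(\kappa)\neq0$ for all sufficiently small $\kappa$ with $|\arg\kappa|\le\pi/2$.*

**Proposition 4.** *Let $\gamma<1$, and let $\beta_1<\beta_2$ be noncritical directions with $m$ critical directions between them. As $h\to0$, the number of zeros of $\mathcal D$ with $\beta_1<\arg\kappa<\beta_2$ and $h\le|\kappa|\le h_0$ is*

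$$\left(m\nu|b|^{1/\alpha}+o(1)\right)h^{-\rho}.$$

*Proof of Theorem 1.* By Proposition 2, only the two edges need to be examined. If $\gamma=1$ there are no critical directions, since $b$ is zero or nonreal. Proposition 3 then applies at both edges.

Let $\gamma<1$. The critical directions are $(\arg b+2\pi j)/(1-\gamma)$ with $j\in\mathbb Z$. At the edge where $cq<0$, Eq. (3) gives $\arg b=-\frac\pi2(1+f)$. No critical direction lies in $[-\pi/2,\pi/2]$, so the modes do not accumulate there.

The edge where $cq>0$ is $\Lambda_0$. There $\arg b=\frac\pi2(1-f_0)$, and the only critical direction that can lie in $[-\pi/2,\pi/2]$ is

$$
\theta=\frac\pi2\,\frac{1-f_0}{1-\gamma}. \tag{12}
$$

If $\gamma>f_0$, then $\theta>\pi/2$, and Proposition 3 completes the proof of (i).

If $\gamma<f_0$, then $0<\theta<\pi/2$. Proposition 4 on $(-\pi/2,\pi/2)$ gives $|\kappa_n|^{\rho}\sim\nu|b|^{1/\alpha}/n$. Since $|\lambda-\Lambda_0|\sim Q|\kappa|^2$ and $|b|=|c|/(2\pi Q)$, this is Eq. (8). Applied to a narrow sector around $\theta$, Proposition 4 gives the same leading count. By Eq. (10), the image of the direction $\theta$ is that of the band turned clockwise through $\pi-2\theta=\Theta$. ∎

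Proposition 4 also shows where the lost modes go. For every cusp, $\mathcal D$ has an infinite series of zeros along the direction $\theta$. When $f_0$ falls below $\gamma$, this direction has rotated through the band. The zeros then belong to another sheet of $D$, and are resonances rather than eigenvalues.

### D. Loss of the modes away from the Turing bifurcation

Since $f_0$ changes along a branch of bumps, both cases of Theorem 1 can occur for one shape of the kernel. Note that $f>\gamma$ is equivalent to $I>-\Delta\cot\pi\gamma$.

**Theorem 2.** *Let $J$ be admissible with $\gamma<1$, $J_0=0$ and $J'<0$ on $(0,\pi)$, and let $\bar\eta>-\Delta\cot\pi\gamma$. Consider Eqs. (1) with the kernel $gJ$. A connected branch of single bumps leaves the SHS at the Turing point $g_T=1/[J_1\Phi'(\bar\eta)]$ and reaches arbitrarily large $g$. The bumps on this branch have infinitely many modes of oscillation near the Turing point, and finitely many whenever $g$ is large enough.*

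The proof is given in Appendix D.

## IV. Conclusions

We have studied how much of the string-like spectrum of the QIF-NFM survives in a single bump with an admissible kernel. For analytic and exponential kernels only a finite part does. An infinite series requires a cusp, and it is present when the exponent of the cusp is smaller than the fraction of spiking neurons at the relevant extremum. Heterogeneity enters through Eq. (3): the silent neurons give a phase to the coupling constant $b$, and this phase turns the series toward the continuous band.

We have not settled the case $\gamma=f_0$, in which the series is tangent to the band. For kernels with a kink or a cusp we have not treated profiles with secondary extrema. These can produce thresholds inside the band, where the sign argument of Appendix B is not available. It would also be interesting to determine how fast the number of modes in case (i) can grow as the bump flattens.

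## Appendix A: Analytic continuation of the characteristic function

The method is complex scaling [17], used with large angles as in the theory of scattering resonances [18]. Below, $\|\cdot\|$ is the $L^2$ norm and $C$ denotes constants that may change from line to line.

### Analyticity of stationary states

Write $J=J^a+J^b$, where $J^a$ is a trigonometric polynomial and $\|J^b\|_\infty\max\Phi'(I)<1$. The map $u\mapsto u-J^b*\Phi(u)$ is holomorphic near $I$ in the space of complex continuous functions, and its derivative at $I$ is invertible. It sends the translate $I(\cdot+t)$ to $\bar\eta+(J^a*R_*)(\cdot+t)$, which is entire in $t$. By the inverse function theorem, $t\mapsto I(\cdot+t)$ is analytic near $t=0$.

Hence $I$, $R_*$, $\Lambda$ and $\tilde\Lambda$ extend to a strip $|\operatorname{Im}z|\le\sigma$. We take $\sigma$ so small that $R_*\ne0$ and $\operatorname{Im}\Lambda>0>\operatorname{Im}\tilde\Lambda$ there, and we shrink it further when needed.

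For $\operatorname{Im}\lambda>0$ we use the conformal variable $s=-\lambda^2/4-i\Delta$, in which the band is $[\min I,\max I]$. Since $\lambda^2-\Lambda^2=4(I-s)$,

$$
M_\lambda(z)=\big(I(z)-s\big)\,\frac{2(\lambda-\tilde\Lambda(z))}{R_*(z)(\lambda+\Lambda(z))}. \tag{A1}
$$

The last factor does not vanish in the strip, and it equals $2\pi/w$ when $\lambda=\Lambda$.

### Proof of Proposition 1

Fix $s_0\in[\min I,\max I]$. Since $I$ is not constant, we can choose $\sigma$ such that $I(z)\ne s_0$ for $0<|\operatorname{Im}z|\le\sigma$, and such that $J$ is analytic in the strip. For $s\neq s_0$ close to $s_0$, the roots $z_j$ of $I(z)=s$ in the strip are simple and finite in number modulo $2\pi$. They are convergent power series in $t=(s-s_0)^{1/N}$ for some integer $N$.

Let $s$ range over a small upper or lower open half-disc around $s_0$, so that no root is real. In Fredholm's series

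$$
D=\sum_{n\ge0}\frac{(-1)^n}{n!}\int\det[J(x_i-x_j)]_{i,j=1}^n\prod_{i=1}^n\frac{dx_i}{2\pi M_\lambda(x_i)},
$$

move each integration to the line $\operatorname{Im}z=\sigma$. The measure $dz/(2\pi M_\lambda)$ acquires point masses at the roots that are crossed, with weights meromorphic in $t$.

The determinants vanish when two arguments coincide, so the series is affine in each weight. By Hadamard's bound, the coefficients of this polynomial in the weights are analytic at $t=0$. On the half-disc, $D$ thus agrees with a function that is meromorphic at $t=0$ and not identically zero. By continuity it also agrees on any part of the diameter that is off the band. Hence the zeros of $D$ do not accumulate at $s_0$. ∎

### Deformation of the ring

From now on $J$ is admissible and the state is a single bump. A *contour* is a smooth injective map $z:\mathbb R\to\mathbb C$ with

$$z(x+2\pi)=z(x)+2\pi,\qquad z'\ne0,\qquad |z(x)-x|<\sigma.$$

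The symmetric function $\omega(x,y)=[z(x)-z(y)]/(x-y)$ is smooth and has no zeros on $\mathbb R^2$. We fix its logarithm by requiring $\log\omega\to0$ as $x-y\to+\infty$. This also fixes the powers of $z'(x)=\omega(x,x)$.

We take $\sigma<\delta/8$ so small that $J$ is analytic within a distance $2\sigma$ of $[\delta/2,2\pi-\delta/2]$. Then

$$k(x,y)=J\big(|x-y|\,\omega(x,y)\big),\qquad|x-y|\le\pi,$$

is well defined. Since $J(2\pi-z)=J(z)$ near $z=\pi$, it extends to a continuous symmetric kernel on the torus, smooth off the diagonal. Let $\mathcal K$ be the integral operator with kernel $k/2\pi$. If $M_\lambda$ has no zero on the contour, we put

$$
D_z(\lambda)=\det\left(1-\mathcal K\,z'M_\lambda(z)^{-1}\right),\qquad
G_{KL}=\int_{-\pi}^{\pi} z'e^{iLz}\left(M_\lambda(z)-\mathcal Kz'\right)^{-1}e^{iKz}\,dx .
$$

The first quantity is defined by Fredholm's series, and the second is defined when $D_z\ne0$.

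**Lemma A1.** *For fixed $\lambda$, $D_z$ and $G_{KL}$ are constant along smooth families of contours that avoid the zeros of $M_\lambda$.*

*Proof.* The definitions make sense in a $C^1$ neighborhood of a given contour. There $k$, $z'$ and $M_\lambda(z)$, viewed as continuous functions, depend holomorphically on $z$. Hence so do $D_z$ and $G_{KL}$.

Both are unchanged by the reparameterization $z(x)\mapsto z(x+t\xi(x))$, for $\xi$ real, smooth and periodic and $t$ real and small. Their differentials therefore vanish on $z'\xi$. Being complex linear, the differentials vanish on every smooth periodic function. ∎

Let $P$ be the Fourier multiplier $(1+|K|)^{-\alpha/2}$. It is a Hilbert–Schmidt operator because $\alpha>1$.

**Lemma A2.** *For every contour, $z'^{-\gamma/2}\mathcal K\,z'^{-\gamma/2}=P(c+E)P$ with $E$ compact on $L^2$.*

*Proof.* We may assume $\varepsilon_0<1$. Put $t=x-y$. The function $\omega^\gamma[z'(x)z'(y)]^{-\gamma/2}$ is smooth and equals $1$ at $t=0$. By Eq. (7), the kernel $[z'(x)z'(y)]^{-\gamma/2}k$ is the sum of three terms. One is smooth. Another is the power term of Eq. (7) evaluated at $|t|$, cut off smoothly away from $t=0$. The third, $r(x,t)$, is supported near $t=0$, and Cauchy's estimates give

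$$|\partial_x^l\partial_t^jr|\le C_{lj}|t|^{\gamma+\varepsilon_0-j}.$$

The second term acts as the multiplier $c(1+|K|)^{-\alpha}+O(|K|^{-\alpha-1})$. For the third, split $\int re^{-iKt}dt$ with a smooth cutoff at $|t|\sim1/|K|$, and integrate the outer part by parts three times. It follows that the operator maps $e^{iKx}$ to $[c(1+|K|)^{-\alpha}+p(x,K)]e^{iKx}$, where

$$|\partial_x^lp|\le C_l(1+|K|)^{-\alpha-\varepsilon_0}.$$

Expanding $p$ in a Fourier series in $x$ expresses $E$ as a norm-convergent sum of compact weighted shifts. ∎

In particular $\mathcal K$ is of trace class, and Fredholm's series agrees with the operator determinant [19].

### Proof of Proposition 2

Let $\min I<s_0<\max I$. On the contour $z=x-i\epsilon I'(x)$ we have $\operatorname{Im}I(z)=-\epsilon I'(x)^2[1+O(\epsilon)]$. For small $\epsilon>0$, Eq. (A1) and Lemma A1 give $D_z=D$ when $\operatorname{Im}s>0$. Moreover $I(z)$ is real only at the two extrema, so $D_z$ is analytic in a full neighborhood of $s_0$. Thus the zeros of $D$ cannot accumulate at $s_0$ from above. Negative $\epsilon$ deals with the other side.

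Now place an extremum at $0$, so that $s=I(0)-q\kappa^2$. We shrink $\sigma$ until $|I(z)-I(0)-qz^2|\le|qz^2|/4$ for $|z|\le\sigma$. Let $\vartheta$ be a smooth, real, even function, equal to $1$ for $|x|\le\sigma/4$ and supported in $|x|<\sigma/2$. For every real $\beta$, the formula

$$z_\beta(x)=x\,e^{i\beta\vartheta(x)},\qquad|x|\le\pi,$$

defines a contour. Indeed $z_\beta$ is odd, $|z_\beta|=|x|$ and $|z_\beta'|\ge1$. By continuity in $\beta$, $\log z_\beta'=i\beta$ near $x=0$.

Write $\kappa=he^{i\beta}$ with $|\arg h|\le\pi/8$. For $|x|\le\sigma/4$, the quantity $I(z_\beta)-s$ differs from $qe^{2i\beta}(x^2+h^2)$ by at most $|q|x^2/4$. On the rest of the contour, $|I(z_\beta)-I(0)|$ is bounded below independently of $\beta$. Hence there is an $h_0$, independent of $\beta$, such that $M_{\lambda(\kappa)}$ has no zero on $z_\beta$ for $0<|\kappa|\le h_0$.

We define $\mathcal D(\kappa)=D_{z_\beta}(\lambda(\kappa))$ for any $\beta$ with $|\beta-\arg\kappa|\le\pi/8$. By Lemma A1 the choice of $\beta$ is immaterial, so $\mathcal D$ is analytic. Taking $\beta=0$ shows that it continues $D(\lambda(\kappa))$. ∎

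The functions $G_{KL}(\kappa)$ are independent of $\beta$ in the same way. For later use we set, on the contour $z=z_\beta$,

$$U_\kappa=z'^{-\alpha}M_{\lambda(\kappa)}(z),\qquad S_\kappa=U_\kappa-P(c+E)P,\qquad e_K=z'^{-\gamma/2}e^{iKz}.$$

By Lemma A2, $M_\lambda(z)-\mathcal Kz'=z'^{\gamma/2}S_\kappa z'^{1+\gamma/2}$. Therefore

$$
\mathcal D=\det\left(1-(c+E)PU_\kappa^{-1}P\right),\qquad G_{KL}=\int e_L\,S_\kappa^{-1}e_K\,dx, \tag{A2}
$$

and $\mathcal D\ne0$ exactly when $S_\kappa$ is injective on $L^2$. With $d_\beta=(2\pi q/w_0)e^{i(1-\gamma)\beta}$, Eq. (A1) gives

$$
U_\kappa=d_\beta(x^2+h^2)\left[1+O(|x|+|h|)\right],\qquad|U_\kappa|\ge C^{-1}(x^2+|h|^2) \tag{A3}
$$

for $|x|\le\pi$. The direction $\beta$ is critical exactly when $c/d_\beta>0$.

## Appendix B: Edges without a critical direction

We prove Proposition 3. Excluding a solution at the threshold by taking imaginary parts is familiar for dissipative operators, and weighted coercivity has been used for slowly decaying complex potentials [14]. Here the imaginary part has a sign only on the undeformed ring, so its consequence must be carried to the other contours.

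### A coercive estimate

Put $\chi=1-e^{ix}$ and

$$\|u\|_\kappa^2=\|\chi u\|^2+|\kappa|^2\|u\|^2+\|Pu\|^2.$$

Let $\beta$ be noncritical. We claim that on some sector $\Sigma_\beta=\{|\arg\kappa-\beta|<\epsilon_\beta,\ 0<|\kappa|<\epsilon_\beta\}$,

$$
\|u\|_\kappa\le C\left(\|P^{-1}S_\kappa u\|+\|P^2u\|+\|EPu\|\right),\qquad u\in L^2. \tag{B1}
$$

Since $c/d_\beta$ is not positive, there is a constant $\mu_0$ with $\operatorname{Re}(\mu_0d_\beta)>0$ and, if $c\neq0$, $\operatorname{Re}(\mu_0c)<0$. Let $\mu(x)$ be a smooth convex combination of $\mu_0$ and $\overline{U_0(x)}$, equal to $\mu_0$ near $0$ and to $\overline{U_0}$ outside a small neighborhood of $0$. For small $\epsilon_\beta$, Eq. (A3) gives $\operatorname{Re}(\mu U_\kappa)\ge C^{-1}(x^2+|\kappa|^2)$.

Now take the real part of

$$
\langle\mu S_\kappa u,u\rangle=\langle\mu U_\kappa u,u\rangle-\mu_0c\|Pu\|^2-c\langle(\mu-\mu_0)P^2u,u\rangle-\langle EPu,P\bar\mu u\rangle .
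$$

We have $|\mu-\mu_0|\le C|\chi|$. Also $\|P\bar\mu u\|\le C\|Pu\|$, because multiplication by a smooth function is bounded on Sobolev spaces. Hence

$$
\|\chi u\|^2+|\kappa|^2\|u\|^2+|c|\,\|Pu\|^2\le C\left(\|P^{-1}S_\kappa u\|+\|P^2u\|+\|EPu\|\right)\|u\|_\kappa .
$$

This proves Eq. (B1) when $c\ne0$. If $c=0$, then $\alpha=2$. Hardy's inequality for the Fourier coefficients,

$$\sum_{K\ne0}\frac{|u_K-u_0|^2}{K^2}\le4\sum_K|u_K-u_{K-1}|^2,$$

gives $\|Pu\|\le C(\|\chi u\|+\|P^2u\|)$, and Eq. (B1) follows again.

### The limit at the edge

Let $X$ be the closure of the smooth functions in the Hilbert space of distributions with $\|\chi u\|^2+\|Pu\|^2<\infty$. It contains $L^2$. We use the following compactness property.

(∗) *Suppose that $\kappa_n\to0$ in $\Sigma_\beta$, that $\|u_n\|_{\kappa_n}$ is bounded, and that $\|P^{-1}(S_{\kappa_n}u_n-F)\|\to0$ for a smooth $F$. Then a subsequence of $u_n$ converges weakly in $X$ to a solution of $S_0u=F$. If $F=0$ and $\|u_n\|_{\kappa_n}=1$, then $u\ne0$.*

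The first assertion holds because $U_\kappa\to U_0$ with all derivatives. For the second, $P^2u_n$ and $EPu_n$ converge in norm along the subsequence, since $P$ and $E$ are compact. By Eq. (B1) they cannot both tend to zero.

The bilinear form

$$B(u,v)=\int\left[\frac{U_0}{\chi^2}\,(\chi u)(\chi v)-\big((c+E)Pu\big)(Pv)\right]dx$$

is bounded on $X$, and it is symmetric because $k$ is. For smooth $v$ it equals the distribution $S_0u$ applied to $v$. Thus $S_0u=F$, with $F$ smooth, implies $B(u,v)=\int Fv\,dx$ for all $v\in X$.

We call a noncritical direction $\beta$ *regular* if the corresponding $S_0$ is injective on $X$.

### The undeformed ring is regular

Let $\beta=0$, and let $u\in X$ satisfy $S_0u=0$. Then $B(u,\bar u)=0$. The operator $c+E$ is now the real multiplier $(1+|K|)^\alpha J_K$, so the imaginary part of this identity reads

$$
\int\frac{\operatorname{Im}U_0}{|\chi|^2}\,|\chi u|^2dx=0,\qquad \operatorname{Im}U_0(x)=\frac{4\pi R_*(0)}{R_*(x)}\left[V_*(0)-V_*(x)\right].
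$$

Since $0$ is the unique global maximum or minimum of $V_*$, the function $\operatorname{Im}U_0$ has one strict sign for $x\ne0$. Hence $\chi u=0$, and $u$ is a multiple of the Dirac mass at $0$. The operator $S_0$ maps this mass to $-J/2\pi$, which is not zero. So $u=0$.

### Propagation to the other directions

If $\beta$ is regular, property (∗) shows by contradiction that $\|u\|_\kappa\le C\|P^{-1}S_\kappa u\|$ for all small $\kappa\in\Sigma_\beta$. For such $\kappa$ we have $\mathcal D(\kappa)\ne0$, and by Eq. (A2) each $G_{KL}(\kappa)$ is bounded.

Conversely, let $\beta$ be noncritical. Suppose that along some sequence $\kappa_n\to0$ in $\Sigma_\beta$ we have $\mathcal D\ne0$ and each $G_{KL}$ is bounded. We show that $\beta$ is regular.

First, the $e_L$ span a dense subspace of the periodic $C^1$ functions. Indeed, $e^{iz(x)}$ traces a Jordan curve around the origin. By Walsh's theorem [20], Laurent polynomials are uniformly dense in the continuous functions on such a curve. Given a periodic $F\in C^1$, approximate $F'/z'$ by combinations of the $e^{iLz}$. Their constant terms tend to $(2\pi)^{-1}\int F'dx=0$. Dropping these terms and integrating approximates $F$ in $C^1$, and the factor $z'^{-\gamma/2}$ does not affect density. Since $X\subset H^{-1}$, an element of $X$ that annihilates every $e_L$ is zero.

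Now put $u_n=S_{\kappa_n}^{-1}e_K$. If $\|u_n\|_{\kappa_n}$ were unbounded, (∗) applied to a normalized subsequence would give $u\neq0$ with

$$\int e_Lu\,dx=\lim_n\frac{G_{KL}(\kappa_n)}{\|u_n\|_{\kappa_n}}=0\qquad\text{for all }L,$$

which is impossible. So the norms are bounded, and (∗) yields $v_K\in X$ with $S_0v_K=e_K$. If $u\in X$ and $S_0u=0$, then $\int e_Ku\,dx=B(v_K,u)=B(u,v_K)=0$ for every $K$. Hence $u=0$.

The functions $\mathcal D$ and $G_{KL}$ do not depend on the contour. Regularity therefore passes from $\beta$ to $\beta'$ whenever the angular ranges of $\Sigma_\beta$ and $\Sigma_{\beta'}$ overlap. Finitely many of these ranges, including that of $\beta=0$, cover the connected interval $[-\pi/2,\pi/2]$. All the corresponding directions are regular, which proves Proposition 3. ∎

## Appendix C: Counting the zeros along a critical direction

We prove Proposition 4, so now $1<\alpha<2$. Only upper bounds on $\mathcal D$ are obtained directly. The matching lower bounds come from the wide spacing of the critical directions. The trace and determinant inequalities that we use can be found in Ref. [19].

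### A self-adjoint model

For $h>0$ let $W_h=(x^2+h^2)^{-1}$ on $[-\pi,\pi]$, and let $A_h=PW_hP\ge0$. Put $C_\alpha=\pi/\sin(\pi/\alpha)$, so that

$$
\int_0^\infty\log(1+a\xi^{-\alpha})\,d\xi=C_\alpha a^{1/\alpha},\qquad\frac1\pi\int_{-\pi}^{\pi}W_h^{1/\alpha}dx\sim\nu h^{-\rho}. \tag{C1}
$$

**Lemma C1.** *For $\zeta\notin(-\infty,0]$, and with principal branches, $h^\rho\operatorname{tr}\log(1+\zeta A_h)\to C_\alpha\nu\zeta^{1/\alpha}$ as $h\to0$.*

*Proof.* Let first $\zeta>0$, and put $H=P^{-2}$. Then

$$\operatorname{tr}\log(1+\zeta A_h)=\int_0^\infty\operatorname{tr}\left(e^{-tH}-e^{-t(H+\zeta W_h)}\right)\frac{dt}t,$$

since both sides vanish at $\zeta=0$ and have the derivative $\operatorname{tr}[W_h(H+\zeta W_h)^{-1}]$. The Golden–Thompson inequality, $\operatorname{tr}e^{-t(H+\zeta W_h)}\le\operatorname{tr}(e^{-tH}e^{-t\zeta W_h})$, bounds this from below by

$$\frac1{2\pi}\int\sum_K\log\left(1+\frac{\zeta W_h}{(1+|K|)^\alpha}\right)dx\ \ge\ \frac{C_\alpha}\pi\int(\zeta W_h)^{1/\alpha}dx-O(1).$$

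In the last step we compared the sum with the first integral in Eq. (C1), at a cost $O(\log(2+\zeta W_h))$.

For the upper bound, fix $0<\epsilon<1/4$. Divide the ring into $O(\log\frac1h)$ intervals of length at most $1$, on each of which $W_h$ varies by a factor of at most $1+\epsilon$. Replacing $W_h$ by its maximum $\hat W$ on each interval increases the determinant.

On an interval of length $\ell$ we use the orthonormal basis $\psi_j=\ell^{-1/2}e^{i\xi_jx}$, with $\xi_j=2\pi j/\ell$, extended by zero. The weight of the wavenumber $K\ne\xi_j$ in $\psi_j$ is $2\sin^2(K\ell/2)/[\pi\ell(K-\xi_j)^2]$. Moreover $\sum_K(1+|K|)^{-\alpha}\sin^2(K\ell/2)\le C\ell^{\alpha-1}$. Treating separately $|K|\ge(1-\epsilon)|\xi_j|$ and $|K|<(1-\epsilon)|\xi_j|$, we find for $j\ne0$

$$\|P\psi_j\|^2\le|\xi_j|^{-\alpha}\left[(1-\epsilon)^{-\alpha}+C\epsilon^{-2}|j|^{\alpha-2}\right].$$

The bracket is at most $(1-2\epsilon)^{-\alpha}$, except for a number of indices that depends only on $\epsilon$. For those we use $\|P\psi_j\|\le1$.

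By Hadamard's inequality, $\det(1+\zeta\hat W^{1/2}P^2\hat W^{1/2})$ is at most the product of the diagonal entries in this basis. Bounding the sums over $j$ by integrals gives

$$\operatorname{tr}\log(1+\zeta A_h)\le\frac{(1+\epsilon)^{1/\alpha}}{1-2\epsilon}\,\frac{C_\alpha}\pi\int(\zeta W_h)^{1/\alpha}dx+O(\log^2h).$$

This proves the lemma for $\zeta>0$. On compact subsets of the slit plane, $|\log(1+\zeta a)|\le C\log(1+a)$ for all $a\ge0$. Vitali's theorem therefore gives the general case. ∎

### Upper bounds for the characteristic function

Let $Y=(c+E)PU_\kappa^{-1}P$, so that $\mathcal D=\det(1-Y)$. By Eq. (A3), $PU_\kappa^{-1}P$ is the product of $PW_{|\kappa|}^{1/2}$, a uniformly bounded function and $W_{|\kappa|}^{1/2}P$. The singular values thus obey $s_{2n}(Y)\le s_{2n-1}(Y)\le Cs_n(A_{|\kappa|})$. Since $|\mathcal D|\le\prod(1+s_n(Y))$, Lemma C1 gives

$$
\log|\mathcal D(\kappa)|\le C|\kappa|^{-\rho}. \tag{C2}
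$$

This holds on every bounded range of $\arg\kappa$, since finitely many contours cover such a range.

Next let $\beta$ be noncritical, and let $\kappa=he^{i\beta}$ with $h>0$. Put $\zeta=-c/d_\beta$, which does not lie in $(-\infty,0]$. By Eq. (A3),

$$U_\kappa^{-1}=W_h/d_\beta+O\big((|x|+h)^{-1}\big).$$

For any function $F$, the trace norm satisfies $\|PFP\|_1\le\operatorname{tr}(P|F|P)=C\int|F|dx$. Therefore

$$1-Y=1+\zeta A_h-EA_h/d_\beta+Z,\qquad\|Z\|_1=O\left(\log\tfrac1h\right).$$

The operators $(1+\zeta A_h)^{-1}$ and $(1+A_h)(1+\zeta A_h)^{-1}$ are bounded uniformly in $h$. Factoring out $1+\zeta A_h$ and using $|\det(1+T)|\le e^{\|T\|_1}$, we obtain

$$\log|\mathcal D|\le\log|\det(1+\zeta A_h)|+C\|EA_h(1+A_h)^{-1}\|_1+O\left(\log\tfrac1h\right).$$

Write $E$ as an operator of finite rank plus one of norm at most $\epsilon$. The last trace norm is then at most $C_\epsilon+\epsilon\operatorname{tr}\log(1+A_h)$. As $\epsilon$ is arbitrary, it is $o(h^{-\rho})$. Lemma C1 now yields

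$$
\log|\mathcal D(\kappa)|\le C_\alpha\nu\operatorname{Re}\left(-b\kappa^{\gamma-1}\right)^{1/\alpha}+o(|\kappa|^{-\rho}) \tag{C3}
$$

along every noncritical direction.

### The upper bound is attained

Introduce the variable $\tau=t+iy$ by $e^\tau=b\kappa^{\gamma-1}$. Then $e^{t/\alpha}=|b|^{1/\alpha}|\kappa|^{-\rho}$, and the critical directions become the lines $y\in2\pi\mathbb Z$. Let $u=\log|\mathcal D|$. The main term in Eq. (C3) is

$$u_\infty=C_\alpha\nu\,e^{t/\alpha}\cos\frac{y-\pi}\alpha,\qquad0\le y\le2\pi,$$

extended periodically in $y$.

Between two consecutive critical lines $u_\infty$ is harmonic, so $u-u_\infty=\log|F|$ with $F$ analytic and not identically zero. By Eqs. (C2) and (C3), $\log|F|\le Ce^{t/\alpha}$ throughout, and $\log|F|\le o(e^{t/\alpha})$ on each horizontal line. The Phragmén–Lindelöf principle, applied on strips of width less than $\pi\alpha$, makes the second bound uniform on closed substrips.

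Because $\alpha<2$, we can take a centered substrip of width $L$ with $\pi\alpha<L<2\pi$. If $y=y_0$ is its axis, the map $\xi=e^{\pi(\tau-iy_0)/L}$ sends it to a region $\operatorname{Re}\xi\ge0$, $|\xi|\ge r_0$. There $\log|F|\le o(|\xi|^p)$, with $p=L/(\pi\alpha)>1$. Carleman's formula [21] states that

$$
\frac1{\pi r}\int_{-\pi/2}^{\pi/2}\log|F(re^{i\varphi})|\cos\varphi\,d\varphi+\frac1{2\pi}\int_{r_0}^r\left(\frac1{x^2}-\frac1{r^2}\right)\log|F(ix)F(-ix)|\,dx
$$

differs by $O(1)$ from the sum of $(|\xi_j|^{-1}-|\xi_j|r^{-2})\cos\arg\xi_j$ over the zeros with $r_0<|\xi_j|<r$. This sum is nonnegative, and the second integral is at most $o(r^{p-1})$. So the first integral is at least $-o(r^p)$. Together with the upper bound on $\log|F|$, this gives

$$\int_{-\pi/2}^{\pi/2}\big|\log|F(re^{i\varphi})|\big|\cos\varphi\,d\varphi=o(r^p).$$

The width $L$ may be arbitrarily close to $2\pi$. Hence the functions $u_T(\tau)=e^{-T/\alpha}u(\tau+T)$ converge to $u_\infty$ in $L^1_{\rm loc}$ away from the critical lines as $T\to\infty$.

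The $u_T$ are subharmonic and, by Eq. (C2), locally uniformly bounded above. Such a sequence either tends to $-\infty$ locally uniformly or has a subsequence that converges in $L^1_{\rm loc}$ [22]. The first case is excluded, and every limit equals $u_\infty$ almost everywhere. So $u_T\to u_\infty$ in $L^1_{\rm loc}(\mathbb C)$.

The measure $\nabla^2u/2\pi$ counts the zeros of $\mathcal D$. The measure $\nabla^2u_\infty/2\pi$ is carried by the critical lines, and the jump of $\partial_yu_\infty$ gives it the density $(\nu/\alpha)e^{t/\alpha}$ on each of them. By weak convergence of the Laplacians, the number of zeros with $T-1<t\le T$ between the directions $\beta_1$ and $\beta_2$ is

$$\left[m\nu(1-e^{-1/\alpha})+o(1)\right]e^{T/\alpha}.$$

Summing over $T,T-1,\dots$ gives $(m\nu+o(1))e^{T/\alpha}$ zeros with $t\le T$. This is Proposition 4. ∎

## Appendix D: The branch of bump states

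We prove Theorem 2. With $u=I-\bar\eta$, stationary states solve $u=g\mathcal F(u)$, where $\mathcal F(u)=J*\Phi(\bar\eta+u)$. This map is compact on the even $C^2$ functions, and $\mathcal F(0)=0$ because $J_0=0$. For $K\ge1$,

$$J_K=\frac1{\pi K}\int_0^\pi(-J')\sin K\phi\,d\phi,$$

so $|J_K|<J_1$ for $K\ge2$. Hence $1/g_T$ is a simple eigenvalue of $\mathcal F'(0)$. By Rabinowitz's theorem [23], the closure of the set of nontrivial solutions has a connected component through $(g_T,0)$ that is either unbounded or contains another trivial solution.

### Shape of the solutions

Let $\mathcal P$ be the open set of even profiles with $I'<0$ on $(0,\pi)$ and $I''(0)<0<I''(\pi)$. Consider a nontrivial solution in the closure of $\mathcal P$. Its mean is $\bar\eta$, so it is not constant. The first Fourier coefficients of $I$ and $R_*$ are

$$I_1=\frac1\pi\int_0^\pi(-I')\sin\phi\,d\phi>0,\qquad R_1=\frac1\pi\int_0^\pi\Phi'(I)(-I')\sin\phi\,d\phi,$$

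and $I_1=gJ_1R_1$. Therefore $g>0$ and

$$
\min\Phi'(I)\le\frac1{gJ_1}\le\max\Phi'(I). \tag{D1}
$$

Since $J'$ is integrable, differentiating the stationary equation gives

$$
I'(\phi)=\frac g{2\pi}\int_0^\pi\left[J(\phi-y)-J(\phi+y)\right]R_*'(y)\,dy, \tag{D2}
$$

$$I''(0)=-\frac g\pi\int_0^\pi J'R_*'\,dy,\qquad I''(\pi)=\frac g\pi\int_0^\pi J'(\pi-y)R_*'(y)\,dy.$$

The bracket in Eq. (D2) is positive for $0<\phi,y<\pi$. These formulas show that the solution lies in $\mathcal P$ itself. By Eq. (D1), solutions in $\mathcal P$ can approach the SHS only at $g=g_T$.

Near the Turing point, normalized nontrivial solutions are close to a nonzero multiple of $\cos\phi$ in $C^2$. They therefore lie in $\mathcal P$ or in its translate by $\pi$. Together with the Turing point, solutions of these two kinds thus form an open and closed subset of the component. So the component consists of the Turing point and single bumps, and it is unbounded.

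Since $\Phi$ is sublinear and $J'$ is integrable, solutions with bounded $g$ are bounded in $C^2$. Hence $g$ is unbounded on the branch.

### The trough falls silent

The integral of the bracket in Eq. (D2) over $0<\phi<\pi$ is a Lipschitz function of $y$ that vanishes at $0$ and $\pi$. It is therefore at most $C\sin y$. For solutions in $\mathcal P$ this gives

$$\max I-\min I\le CgR_1=\frac{C}{J_1}I_1\le\frac C{J_1}\left(\bar\eta-\min I\right).$$

A lower bound on $\min I$ thus confines $I$ to a bounded interval, on which $\Phi'$ has a positive minimum. By Eq. (D1), it then bounds $g$. Consequently $\min I\to-\infty$ as $g\to\infty$ on the branch.

The kernel is decreasing, so $c>0$ and $\phi_0$ is the trough. Near the Turing point $\min I$ is close to $\bar\eta$, and $f_0>\gamma$. As $g\to\infty$ we have $f_0\to0$. Theorem 2 now follows from Theorem 1. ∎

## References

[1] E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008).

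[2] C. R. Laing, Phys. Rev. E **90**, 010901 (2014).

[3] E. Montbrió, D. Pazó, and A. Roxin, Phys. Rev. X **5**, 021028 (2015).

[4] J. M. Esnaola-Acebes, A. Roxin, D. Avitabile, and E. Montbrió, *Synchrony-induced modes of oscillation of a neural field model*, Phys. Rev. E **96**, 052407 (2017); arXiv:1708.08672.

[5] Á. Byrne, D. Avitabile, and S. Coombes, Phys. Rev. E **99**, 012313 (2019).

[6] H. Schmidt and D. Avitabile, Chaos **30**, 033133 (2020).

[7] O. E. Omel'chenko and C. R. Laing, Proc. R. Soc. A **478**, 20210817 (2022).

[8] O. E. Omel'chenko and C. R. Laing, *Activity patterns in ring networks of quadratic integrate-and-fire neurons with synaptic and gap junction coupling*, arXiv:2406.01881.

[9] O. E. Omel'chenko and C. R. Laing, *Dynamic solutions of next generation neural field models with delays*, arXiv:2604.22113.

[10] K. O. Friedrichs, Math. Ann. **115**, 249 (1938).

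[11] S. N. Lakaev, Comment. Math. Univ. Carolin. **27**, 341 (1986).

[12] M. Reed and B. Simon, *Methods of Modern Mathematical Physics IV* (Academic Press, 1978), Chap. XIII.

[13] I. Egorova and L. Golinskii, *On limit sets for the discrete spectrum of complex Jacobi matrices*, arXiv:math/0502544, and the theorems of B. S. Pavlov recalled there; see also S. Bögli, arXiv:1605.09356.

[14] X. P. Wang, *Number of eigenvalues for a class of non-selfadjoint Schrödinger operators*, arXiv:0902.0921; J. Math. Pures Appl. **135**, 284 (2020).

[15] M. Levitin and M. Seri, *Accumulation of complex eigenvalues of an indefinite Sturm–Liouville operator with a shifted Coulomb potential*, arXiv:1503.08615.

[16] I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators* (AMS, 1969), Chap. IV.

[17] J. Aguilar and J. M. Combes, Commun. Math. Phys. **22**, 269 (1971).

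[18] J. Sjöstrand and M. Zworski, J. Amer. Math. Soc. **4**, 729 (1991).

[19] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. (AMS, 2005).

[20] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain* (AMS, 1935), Chap. II.

[21] E. C. Titchmarsh, *The Theory of Functions*, 2nd ed. (Oxford, 1939), Sec. 3.7.

[22] L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, 1983), Theorem 4.1.9.

[23] P. H. Rabinowitz, J. Funct. Anal. **7**, 487 (1971).
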